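# Weak passive feeders in droop microgrids: a sharp threshold between local convergence to a periodic orbit and universal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronized state of an islanded microgrid is a circular limit cycle whose frequency moves with the load. Since lines and loads dissipate energy, one may expect that little else can persist. In this paper, we ask which other motions a passive network can sustain. We take any smooth angle-symmetric microgrid with an exponentially stable circular limit cycle and nonzero frequency droop at an energized bus, and connect a linear feeder of small admittance there. The dividing quantity is the droop times the largest slope of the feeder admittance with respect to frequency. Under any bound below one on this product, and for weak enough feeders, every solution that stays near the operating point converges to a single periodic orbit. Under any bound above one, an arbitrarily weak radial $RLC$ feeder can make an open set of solutions follow any prescribed inward-pointing vector field on a ball of any dimension. They follow it with arbitrarily small velocity error, for all future time, as a small and slow modulation. For one well-damped inverter with the controller of Jiang, Lagoa, Huang and Li, two monotone loads make the circular limit cycle unique as well. Thus shifted passivity, uniqueness and local stability together do not imply global convergence.

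## 1 Introduction

Distributed energy resources (DERs) in an islanded microgrid share load changes by letting their frequency droop. They have no common clock, so the dynamics are unchanged when all voltages and currents are rotated by one angle. The desired steady state is a circular limit cycle, which moves along this symmetry. Primary control should ensure that the microgrid settles on such an orbit, preferably without detailed knowledge of the network.

Jiang, Lagoa, Huang and Li [1] propose a stationary-frame voltage controller that makes each DER shifted passive once its rotating reference is removed. They argue that, with shifted passive loads, every limiting solution is then circular, so that a unique circular limit cycle attracts all solutions whatever the lines and inertias are. This raises the question studied here: *which limiting motions are possible in a shifted passive microgrid, and what property of the network excludes the non-circular ones?*

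Three groups of results bear on this question.

1) Global convergence theorems restrict the network. They assume lossless quasi-static lines [2], sufficiently fast lines [3], or an infinite bus [4]. The recent dissipativity analysis [5] allows dynamic lines and monotone loads, but is local. Conditions on the frequency dependence of a load are also classical for the steady states of microwave oscillators [6] and lasers [7].

2) Complicated motions are known in particular models. Examples are Lorenz dynamics in permanent-magnet machines [8] and the numerically observed hidden attractors of microgrids surveyed in [9]. These examples do not determine the range of possible motions.

3) Realization theorems show that certain classes of equations contain essentially all dynamics [10, 11, 12]. Closest to our method are Faria and Magalhães [13] and Choi and LeBlanc [14]. The latter realize the amplitude equations of multiple Hopf bifurcations in scalar delay equations by choosing the nonlinearity. Stelzer and Yanchuk [15] emulate networks with one nonlinear node, using time-modulated feedback. In a microgrid, the nonlinearities are given, and the network is passive and time-invariant.

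In this paper, we keep the microgrid fixed and design only a passive one-port. Throughout, the microgrid has an exponentially stable circular limit cycle, with nonzero voltage and nonzero frequency droop at the bus in question. Let $\Sigma$ be the droop times the largest slope of the added admittance. Our contributions are the following.

- Under a bound $\Sigma\le\Sigma_0<1$, sufficiently weak linear feeders leave one asymptotically stable periodic orbit and no other limit set near the operating point (Proposition 1).
- For every $\Sigma_0>1$, arbitrarily weak $RLC$ feeders with $\Sigma<\Sigma_0$ reproduce any inward-pointing vector field on a ball, in the approximate sense of Definition 1. The circular limit cycle remains exponentially stable (Proposition 2).
- For one DER of [1] with large damping, the same motions occur in a microgrid with shifted passive loads and a unique circular limit cycle (Corollary 1).

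We know of no earlier realization theorem in which only a passive linear load is designed.

Section 2 gives definitions and two lemmas, and Section 3 gives the model. Convergence is proved in Section 4. Section 5 studies a reduced resonator model, which Section 6 realizes by a feeder. The example and the conclusion are in Sections 7 and 8.

**Notation.** We write $j=\sqrt{-1}$, $(\cdot)^*$ for complex conjugation, and $\langle\cdot,\cdot\rangle$ for the real inner product. Steady-state values carry a bar. The standard basis vectors are $\mathbf e_k$, and $|n|=\sum_k|n_k|$ for an integer vector $n$. For a transfer function, $y'=dy/ds$ and $\|y\|_\infty=\sup_{\Omega\in\mathbb R}|y(j\Omega)|$.

## 2 Preliminaries

### 2.1 Circular limit cycles and passive loads

Balanced three-phase signals are complex numbers in the stationary frame. A *circular limit cycle* is a solution $x(t)=e^{j\Omega t}x(0)$ with $\Omega\in\mathbb R$, counted up to phase. It is an equilibrium in the frame of any DER, and is called exponentially stable if the Jacobian there is Hurwitz.

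A load current $\Upsilon(V)$ is *angle-invariant* if $\Upsilon(e^{j\tau}V)=e^{j\tau}\Upsilon(V)$. It is *shifted passive* if $\langle\Upsilon(V_1)-\Upsilon(V_2),V_1-V_2\rangle\ge0$ for all $V_1,V_2$. An *arrester* is a load $g(|V|)V$, where $g\ge0$ is smooth, bounded, nondecreasing, and zero near $0$. It is the gradient of a convex radial function, so it has both properties.

### 2.2 Reproduction of a vector field

Let $\mathcal B$ be the closed unit ball of $\mathbb R^d$. A *target* is a continuous $f:\mathcal B\to\mathbb R^d$ with $\langle q,f(q)\rangle<0$ for $\|q\|=1$. Every continuous vector field on a compact subset of the open ball extends to a target.

**Definition 1.** A *trap* of $\dot x=X(x)$ is a compact set $\mathcal N=\{x\in\mathcal O: W_l(x)\le1\ \forall l\}$, where finitely many $C^1$ functions $W_l$ on an open set $\mathcal O$ satisfy $\dot W_l<0$ at all points of $\mathcal N$ with $W_l=1$. The system *reproduces $f$ within $\eta$* if there are a trap, a $C^1$ map $\pi$ from it **onto** $\mathcal B$, and a constant $T>0$ such that
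$$\|T\dot\pi-f(\pi)\|<\eta\quad\text{on }\mathcal N.$$

Such a trap is positively invariant and has nonempty interior. Hence an open set of solutions obeys $\dot q=f(q)$ for all future time, up to a time scale and an error $\eta$, and every initial value $q\in\mathcal B$ occurs.

The inequalities are strict on compact sets, which gives the following rule.

**Extension rule.** Suppose $X$ reproduces $f$ within $\eta$ on $\mathcal N$. Consider a second system with state $(x,\varphi,e)$, where $\varphi$ lies on a torus. Let $\mathcal E\ne\emptyset$ be a compact set of values of $e$, defined by inequalities as above. Suppose that, for $x\in\mathcal N$ and $e\in\mathcal E$, these inequalities satisfy the trap condition, and a fixed positive multiple of $\dot x$ is close enough to $X(x)$. Then the second system reproduces $f$ within $\eta$ on the product set. The closeness required depends only on the data of the first system. In particular, reproduction survives uniformly small perturbations.

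The next lemma uses the old device of lowering the degree by fast variables, known in chemical kinetics as Korzukhin's construction.

**Lemma 1.** *For every target $f$ and $\eta>0$, there are real polynomials $Q_1,\dots,Q_m$ of degree at most two, with $Q_k(0)<0$, such that*
$$\dot r_k=r_kQ_k(r)\tag{1}$$
*reproduces $f$ within $\eta$ on a trap in $(0,\infty)^m$.*

*Proof.* A close polynomial approximation of $f$ reproduces $f$ on $\mathcal B$. Let $P$ be its degree. For each multi-index $a$ with $2\le|a|\le P$, replace $q^a$ by a new variable $x_a$. Choose $l$ with $a_l>0$, put $x_{\mathbf e_k}=q_k$, and set
$$\dot x_a=-\Lambda(x_a-q_lx_{a-\mathbf e_l}).$$
The errors $e_a=x_a-q^a$ satisfy $\dot e_a=-\Lambda(e_a-q_le_{a-\mathbf e_l})-\frac{d}{dt}q^a$. Apply the extension rule to the set $|e_a|\le|a|\sigma$, with $\sigma$ small and then $\Lambda$ large. This gives a quadratic field $X$ that reproduces $f$.

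Next put $r_k=1+\sigma_1x_k$ and $Q_k(r)=\sigma_1X_k(x)$. Then (1) reads $\dot x_k=(1+\sigma_1x_k)X_k(x)$, which is close to $X$ for small $\sigma_1$.

Finally, add a variable $r_0$ with $Q_0=1-r_0$, and subtract $\Lambda_1(r_0-1)^2$ from all the polynomials, including $Q_0$. For large $\Lambda_1$ they are negative at the origin. The extension rule applies to a short interval around $r_0=1$. ∎

### 2.3 Interpolation by a stable minimum-phase function

The following is a simple case of interpolation by units [16].

**Lemma 2.** *Prescribe values and first derivatives at finitely many points of the imaginary axis, symmetrically under conjugation. Suppose the values are nonzero, and the value at $0$ is positive. Then the data are matched by a function $U(s)=p(s)/(s+1)^{\deg p}$ with $p$ real, monic and Hurwitz.*

*Proof.* At each point, write the data as the first-order jet of $e^{\ell(s)}$ with $\ell$ affine, respecting conjugation. Let $R$ be the number of conditions. Let $E_k=p_k(s)/(s+1)^R$, $\deg p_k<R$, be the Hermite interpolant of the jets of $e^{\ell/k}-1$. It is real by uniqueness, and its coefficients tend to zero as $k\to\infty$. For large $k$ we have $|E_k|<1$ on the closed right half-plane. Take $U=(1+E_k)^k$. ∎

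## 3 Model of the microgrid with a feeder

### 3.1 The microgrid seen from one bus

Let $V$ be the voltage of a bus and $I$ an additional current drawn from it. Let $\theta$ be the angle of one DER. Collect the other states, written in the frame of $\theta$ and measured from their steady state, in a real vector $w$. By angle symmetry,
$$\dot w=F(w,i),\qquad\dot\theta=\omega(w,i),\qquad V=e^{j\theta}v(w),\qquad i=e^{-j\theta}I.\tag{2}$$
The number of DERs, their controllers and the existing loads are arbitrary.

**Assumption 1.** The functions in (2) are smooth near the origin, $F(0,0)=0$, and $A_0=\partial_wF(0,0)$ is Hurwitz. Moreover, $\bar\omega=\omega(0,0)>0$ and $\bar v=v(0)\ne0$.

For small constant $i$ there is a nearby equilibrium $\bar w(i)$. Its frequency has the expansion
$$\varpi(i)=\omega(\bar w(i),i)=\bar\omega+\Im\{\kappa i\}+O(|i|^2)$$
for a unique $\kappa\in\mathbb C$. The *droop* $|\kappa\bar v|$ is the largest first-order change of frequency per unit of admittance connected at the bus.

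**Assumption 2.** $\kappa\ne0$.

We say that the microgrid is *single-frame* if it has one swing equation,
$$J\dot\omega=-D(\omega-\omega_{\mathsf{nom}})-(V_{\mathsf{nom}}\Re\{I_te^{-j\theta}\}-P_{\mathsf{nom}})/\omega_{\mathsf{nom}},\qquad\dot\theta=\omega,\tag{3}$$
with $J,D>0$, and its other states, including $I_t$ and $V$, form a Hurwitz complex-linear system driven by $e^{j\theta}$ and $I$. Let $Y$ be the transfer function from $e^{j\theta}$ to $I_t$. For $I=0$, the circular limit cycles then correspond to the real zeros of
$$\Phi(\Omega)=D(\Omega-\omega_{\mathsf{nom}})+(V_{\mathsf{nom}}\Re Y(j\Omega)-P_{\mathsf{nom}})/\omega_{\mathsf{nom}}.\tag{4}$$

### 3.2 Feeders

A *linear feeder* is a system $\dot x=A_fx+b_fV$, $I=c_f^{\mathsf T}x$, with $A_f$ Hurwitz. Denote its admittance by $y(s)$. The feeder is *$\eta$-weak* if $2|\bar v|\|y\|_\infty\le\eta$. Its *slope index* is
$$\Sigma(y)=|\kappa\bar v|\,\|y'\|_\infty.$$
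Closeness to the operating point is measured by the tube
$$\mathcal T_\eta=\{|i|\le\eta,\ \|w-\bar w(i)\|\le\eta\},$$
which constrains the feeder states only through $i$.

Our feeders use the edges of [1]. A *section* is an $R$–$L$ line ending at a shunt capacitor $C$ with conductance $G$, where all four values are positive and $R/L=G/C$. Put $\Omega_0=1/\sqrt{LC}$, and call $s_0=-R/L+j\Omega_0$ its pole. Let $V_1,I_1$ be the input voltage and current, $V_2$ the capacitor voltage, and $I_2$ the current drawn at the far end. The variables $p_\pm=LI_1\pm jV_2/\Omega_0$ satisfy
$$\dot p_+=s_0p_++V_1-\frac{jI_2}{\Omega_0C},\qquad\dot p_-=s_0^*p_-+V_1+\frac{jI_2}{\Omega_0C},\qquad I_1=\frac{p_++p_-}{2L}.\tag{5}$$
In the frequency domain,
$$V_2=H(V_1-ZI_2),\qquad I_1=y_0V_1+HI_2,\tag{6}$$
where
$$Z=R+sL,\qquad H=\frac1{1+LC(s+R/L)^2},\qquad y_0=\frac1{2L}\Big(\frac1{s-s_0}+\frac1{s-s_0^*}\Big).$$

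A *ladder feeder* consists of finitely many laterals leaving the bus, each made of two sections in cascade. It is radial and passive, and its state matrix is Hurwitz because every element is damped.

## 4 Convergence below the threshold

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\Sigma_0<1$. For all sufficiently small $\eta>0$ and every $\eta$-weak linear feeder with $\Sigma(y)\le\Sigma_0$, the tube $\mathcal T_\eta$ contains exactly one circular limit cycle. Its orbit is asymptotically stable and attracts every solution that stays in $\mathcal T_\eta$ for $t\ge0$.*

*Proof.* Let $K$ denote constants that depend only on (2). Note that $\|y\|_\infty\le K\eta$ and $\|y'\|_\infty\le K$. Put $\tilde w=w-\bar w(i)$. In the tube, $F(w,i)=(A_0+O(\eta))\tilde w$.

The circular limit cycles in the tube are therefore the fixed points of
$$i\mapsto y(j\varpi(i))\,v(\bar w(i)).$$
This map sends the disc $|i|\le\eta$ into its interior, with Lipschitz constant at most $\Sigma_0+K\eta<1$. Let $i_0$ be its fixed point, and put $\omega_0=\varpi(i_0)$.

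Consider a solution that is in the tube on $[0,t_1]$. Set $\Delta=\dot\theta-\omega_0$, and let a hat denote multiplication by $e^{-j\omega_0t}$. From (2) and the fixed-point equation,
$$\begin{aligned}
|\Delta|&\le(|\kappa|+K\eta)|i-i_0|+K\|\tilde w\|,\\
|d\hat V/dt|&\le(|\bar v|+K\eta)|\Delta|+K\|\tilde w\|,\\
|di/dt|&\le|d\hat I/dt|+\eta|\Delta|,\\
|i-i_0|&\le|\hat I-y(j\omega_0)\hat V|+K\eta(\|\tilde w\|+|i-i_0|).
\end{aligned}\tag{7}$$

Let $\|\cdot\|_2$ be the $L^2(0,t_1)$ norm. Let $K_0$ denote terms bounded by a constant times the initial distance to the orbit. This constant may depend on the feeder but not on $t_1$. A quadratic Lyapunov function for $A_0$ gives
$$\|\tilde w\|_2\le K\|di/dt\|_2+K_0.\tag{8}$$

With $\hat A=A_f-j\omega_0$, the vector $\xi=d\hat x/dt=\hat A\hat x+b_f\hat V$ satisfies $\dot\xi=\hat A\xi+b_f\,d\hat V/dt$. Moreover,
$$d\hat I/dt=c_f^{\mathsf T}\xi,\qquad\hat I-y(j\omega_0)\hat V=c_f^{\mathsf T}\hat A^{-1}\xi.$$
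The transfer functions from $d\hat V/dt$ to these outputs are $y(s+j\omega_0)$ and $[y(s+j\omega_0)-y(j\omega_0)]/s$. The second is bounded by $\|y'\|_\infty$ on the imaginary axis. Hence
$$\|d\hat I/dt\|_2\le K\eta\|d\hat V/dt\|_2+K_0,\qquad\|\hat I-y(j\omega_0)\hat V\|_2\le\|y'\|_\infty\|d\hat V/dt\|_2+K_0.\tag{9}$$

For small $\eta$, (7)–(9) give in turn
$$\begin{aligned}
\|\tilde w\|_2&\le K\eta\|\Delta\|_2+K_0,\\
\|i-i_0\|_2&\le(|\bar v|\|y'\|_\infty+K\eta)\|\Delta\|_2+K_0,\\
\|\Delta\|_2&\le(\Sigma_0+K\eta)\|\Delta\|_2+K_0.
\end{aligned}$$
Thus $\tilde w$, $i-i_0$, $\xi$ and their derivatives have $L^2$ norms at most $K_0$. The three signals are then uniformly bounded by $K_0$, and they tend to zero if $t_1=\infty$. They also bound the distance to the orbit, since $\hat x=\hat A^{-1}(\xi-b_f\hat V)$. The orbit lies in the interior of the tube, so solutions starting close to it never leave the tube. This proves stability and attraction. ∎

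**Remark 1.** If $\varpi$ is constant near zero, the first line of (7) becomes $|\Delta|\le K\|\tilde w\|$, and the same proof needs no bound on $y'$. The slope condition is therefore caused by droop.

## 5 Resonator model

Section 6 will show that weak, lightly damped laterals obey, on a slow time scale, the *resonator model*
$$\dot z=(A-j\nu)z+b-\operatorname{col}\big(g_k(|z_k|)z_k\big),\qquad\nu=\Im\{c^{\mathsf T}z\}.\tag{10}$$
Here $z\in\mathbb C^N$, $A$ is Hurwitz, and $\nu$ is the scaled frequency deviation. Each $g_k$ is zero or the characteristic of an arrester. Put $h(s)=c^{\mathsf T}(s-A)^{-1}b$.

### 5.1 Assignment of the amplitude equations

First let $A,b,c$ be real and all $g_k=0$. Then $\bar z=-A^{-1}b$ is an equilibrium with $\nu=0$. Define
$$\mathcal L(s)=s-h(s)+h(0)=s\big(1+c^{\mathsf T}(s-A)^{-1}\bar z\big).\tag{11}$$
The linearization at $\bar z$ is $A$ on the real part of $z$ and $A-\bar zc^{\mathsf T}$ on the imaginary part. The latter has characteristic polynomial $\det(s-A)\mathcal L(s)/s$.

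Take $(A,\bar z)$ in controllable canonical form with $\det(s-A)=(s+1)^N$, and let $b=-A\bar z$. Then $(A,b)$ is controllable, and the choice of $c$ makes $(s+1)^N\mathcal L(s)/s$ any real monic polynomial of degree $N$.

The idea is to let the phase oscillate at $m$ frequencies. The voltage then has sidebands at their integer combinations. The values of $\mathcal L$ at the sidebands of orders two and three will set the nonlinear terms of (1).

**Lemma 3.** *For every target $f$ and $\eta>0$, there is a family of real models (10) without arresters, with $(A,b)$ fixed and controllable and $c$ depending smoothly on $\delta$, such that $\mathcal L'(0)=1$ at $\delta=0$. For all small $\delta>0$, the equilibrium $\bar z$ is exponentially stable, and the model reproduces $f$ within $\eta$ on a trap that excludes $\bar z$ and on which $\nu=O(\sqrt\delta)$.*

*Proof.* Write the polynomials of Lemma 1 as
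$$Q_k(r)=\mu_k+\sum_lM_{kl}r_l+S_k(r),$$
where $\mu_k<0$ and $S_k$ is a quadratic form. Fix rationally independent $\alpha_1,\dots,\alpha_m>0$. For $n\in\mathbb Z^m$, a subscript $n$ on a transfer function denotes its value at $jn\cdot\alpha$.

*Step 1: the linear part.* By Lemma 2, choose $U$ so that $\mathcal L^0(s)=sU(s)\prod_k\frac{s^2+\alpha_k^2}{(s+1)^2}$ satisfies
$$\begin{gathered}
(\mathcal L^0)'(0)=1,\qquad(\mathcal L^0)'(j\alpha_k)=-j,\qquad(\mathcal L^0)''(j\alpha_k)=0,\\
\mathcal L^0_n=1,\quad(\mathcal L^0)'_n=0\quad(|n|=2),\qquad1/\mathcal L^0_n=1+jx_n\quad(|n|=3).
\end{gathered}\tag{12}$$
The real numbers $x_n=-x_{-n}$ are chosen in Step 4. By Lagrange interpolation, choose a real strictly proper $E$, with poles only at $-1$, such that
$$E_{\mathbf e_k}=0,\qquad E_{2\mathbf e_k}=2jM_{kk},\qquad E_{\mathbf e_k\pm\mathbf e_l}=\tfrac j2(M_{kl}\pm M_{lk})\quad(k\ne l).$$
Realize through (11) the two-parameter family
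$$\mathcal L(s)=sU(s)(1+\delta E(s))\prod_k\frac{(s-\delta_1\mu_k)^2+\alpha_k^2}{(s+1)^2}.$$
For small parameters, the linearization has the simple eigenvalues $\delta_1\mu_k\pm j\alpha_k$. Its other eigenvalues stay in a compact subset of the open left half-plane.

*Step 2: the normal form.* The model commutes with $z\mapsto z^*$, which acts as $-1$ on the center eigenspace. We apply the center manifold and normal form theorems with parameters and symmetry [17, Chapters 2 and 3]. They give local coordinates $(\zeta,e)$ around $\bar z$, with $\zeta\in\mathbb C^m$, of any prescribed finite smoothness in the state and parameters, such that
$$\begin{aligned}
\dot\zeta_k&=\big(j\alpha_k+\delta_1\mu_k+\gamma_k^{(1)}(\rho)+\gamma_k^{(2)}(\rho)\big)\zeta_k+O(\|\zeta\|^6+\|e\|),\\
\dot e&=(A_s+o(1))e.
\end{aligned}\tag{13}$$
Here $\rho_k=|\zeta_k|^2$, the matrix $A_s$ is Hurwitz, and $\gamma_k^{(1)},\gamma_k^{(2)}$ are linear and quadratic forms with complex parameter-dependent coefficients. On $e=0$, the function $\nu$ is odd in $\zeta$.

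To find these forms, we compute with polynomials in $\zeta,\zeta^*$ modulo terms of degree at least six. Let $\zeta^n$ be the product of the factors $\zeta_k^{n_k}$ for $n_k\ge0$ and $(\zeta_k^*)^{-n_k}$ for $n_k<0$. A monomial $\zeta^n\rho^a$ is said to have *class* $n$.

Let $\partial$ be differentiation along (13) on $e=0$. It preserves classes. Its eigenvalues on class $n$ are close to $jn\cdot\alpha$, with equality when $\delta_1=0$. Hence $h(\partial)$ is defined, and $\partial$ is invertible on odd polynomials.

Let $\vartheta$ be the real odd polynomial with $\partial\vartheta=\nu$, and put $u=e^{j\vartheta}$. Equation (10) gives $\partial(uz)=Auz+bu$, so $\nu=\Im\{u^*h(\partial)u\}$. Also $\nu=\Im\{u^*\partial u\}$, and $h(0)$ is real. Therefore $\Im\{u^*\mathcal L(\partial)u\}=0$, that is,
$$\cos\vartheta\;\mathcal L(\partial)\sin\vartheta=\sin\vartheta\;\mathcal L(\partial)\cos\vartheta.$$
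Put $\psi=\sin\vartheta$ and abbreviate $\mathcal L(\partial)$ by $\mathcal L$. Since $\mathcal L(0)=0$, expanding $\cos\vartheta=\sqrt{1-\psi^2}$ yields
$$\mathcal L\psi=-\tfrac12\psi\,\mathcal L[\psi^2]-\tfrac18\psi\,\mathcal L[\psi^4]-\tfrac14\psi^3\mathcal L[\psi^2].\tag{14}$$

The coefficient of $\zeta_k$ in $\nu$ is nonzero. Otherwise a critical eigenvector of $A-\bar zc^{\mathsf T}$ would be an eigenvector of $A$ with the same eigenvalue. We may thus take the class-$\mathbf e_k$ part of $\psi$ as a new coordinate $\zeta_k$. This change commutes with rotations of the individual $\zeta_k$, so it preserves the form (13). Afterwards,
$$\psi=\psi_1+\psi_3+\psi_5,\qquad\psi_1=\sum_k(\zeta_k+\zeta_k^*),$$
where the homogeneous terms $\psi_3,\psi_5$ contain no class $\pm\mathbf e_k$.

*Step 3: cubic terms.* Let $\delta_1=0$, so that $\mathcal L(j\alpha_k)=0$ and $\mathcal L'(j\alpha_k)=-j$. The terms of degree three and class $\mathbf e_k$ in (14) give
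$$j\gamma_k^{(1)}=\tfrac12\mathcal L_{2\mathbf e_k}\rho_k+\sum_{l\ne k}(\mathcal L_{\mathbf e_k+\mathbf e_l}+\mathcal L_{\mathbf e_k-\mathbf e_l})\rho_l.$$
By the choice of $E$,
$$\Re\gamma_k^{(1)}=\delta\sum_lM_{kl}\rho_l\qquad(\delta_1=0).\tag{15}$$

*Step 4: quintic terms.* Let $\delta=\delta_1=0$. The remaining cubic terms of (14) give
$$\psi_3=-\tfrac12\sum_{|n|=3}B_n(1+jx_n)\zeta^n,\qquad B_n=\frac{3!}{\prod_k|n_k|!}.$$
In degree five and class $\mathbf e_k$, the left side of (14) is $-j\gamma_k^{(2)}\zeta_k$, because $\mathcal L''(j\alpha_k)=0$.

On the right side, the terms built from $\psi_1$ alone involve only $\gamma^{(1)}$ and the data (12) for $|n|\in\{0,2\}$. They do not depend on the $x_n$. The other terms are
$$-\tfrac12\psi_3\mathcal L[\psi_1^2]-\psi_1\mathcal L[\psi_1\psi_3].$$
In their class-$\mathbf e_k$ part, $\mathcal L$ acts only on classes with $|n|=2$, where it equals one. This part is therefore that of $-\frac32\psi_1^2\psi_3$.

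For $|n|=3$, the class $\mathbf e_k-n$ occurs in $\psi_1^2$ exactly when $n_k>0$, with coefficient $n_kB_n/3$. Consequently,
$$\rho_k\Re\gamma_k^{(2)}=\rho_kS_k^0(\rho)-\tfrac14\sum_{|n|=3,\ n_k>0}n_kB_n^2x_n|\zeta^n|^2,\tag{16}$$
where the quadratic forms $S_k^0$ do not depend on the $x_n$ or on the choice of interpolant $U$.

Fix a cubic monomial $\rho^a$ involving $p$ distinct variables. On the $2^p$ vectors $n$ with $|n_l|=a_l$ for all $l$, set $x_n=\sum_l\tau_l\operatorname{sgn}n_l$. This is odd in $n$, and the sum over those with $n_k>0$ is
$$\sum n_kx_n=2^{p-1}a_k\tau_k.$$
Thus the coefficient of $\rho^a$ in (16) can be assigned independently for every $k$ with $a_k>0$. These are exactly the indices for which $\rho^a$ can occur in $\rho_k(S_k-S_k^0)$. We choose the $x_n$ so that $\Re\gamma_k^{(2)}=S_k$ for all $k$.

*Step 5: scaling.* Put $\delta_1=\delta^2$ and $\rho=\delta r$. Restrict $r$ to the trap of Lemma 1, and $e$ to a Lyapunov ellipsoid of $A_s$ of radius $\delta^3$. By (13), (15) and Step 4,
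$$\dot r_k=2\delta^2\big[r_kQ_k(r)+O(\sqrt\delta)\big].$$
The extension rule applies, with the arguments of the $\zeta_k$ as torus variables. On this trap $\zeta\ne0$ and $\nu=O(\sqrt\delta)$. The equilibrium is exponentially stable because all $\mu_k<0$. ∎

### 5.2 Slope and uniqueness of the equilibrium

**Lemma 4.** *For every target $f$, $\eta>0$ and $\Sigma_0>1$, there is a model (10) with $A=\operatorname{diag}(\lambda_k)$, $b=(1,\dots,1)^{\mathsf T}$ and two arresters such that:*

*(a) it has exactly one equilibrium, which is exponentially stable;*

*(b) it reproduces $f$ within $\eta$ on a trap that excludes the equilibrium;*

*(c) the arresters are inactive near the equilibrium and near the trap;*

*(d) $\|h'\|_\infty<\Sigma_0$.*

*These properties persist under small changes of $c$.*

*Proof.* In all models below, $\dot z=0$ has a unique solution $z(\nu)$ for each fixed real $\nu$. Equilibria correspond to zeros of $\phi(\nu)=\nu-\Im\{c^{\mathsf T}z(\nu)\}$.

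For the family of Lemma 3, $\phi(\nu)=\Im\mathcal L(j\nu)$. Since $\phi(0)=0$, $\phi'(0)\to1$ and $\phi(\nu)-\nu$ is uniformly bounded, there are $0<2\nu_1<\nu_2$, independent of small $\delta$, with
$$\nu\phi(\nu)>0\quad\text{for }0<|\nu|\le2\nu_1\text{ and for }|\nu|\ge\nu_2.\tag{17}$$
Put $\lambda_\pm=\nu_2(-1\pm j)$ and $z_{\rm th}=1/|\nu_2+j(\nu_1-\nu_2)|$. Choose $\sigma>0$ with $1/|\lambda_\pm|+2\sigma<z_{\rm th}$. Now fix $\delta$ so small that $|\nu|<\nu_2^2\sigma$ on the trap. The extensions below are taken small enough to keep this inequality.

*Step 1: lowering the slope.* Add the state $\dot z_0=(-\Gamma-j\nu)z_0+1$, and replace the frequency by
$$\nu=\beta\nu_{\rm o}-(1-\beta)\Gamma^2\Im z_0,\qquad\nu_{\rm o}=\Im\{c^{\mathsf T}z\}.$$
The new $h'$ is $\beta h'+(1-\beta)\Gamma^2/(s+\Gamma)^2$. Fix $\beta\in(0,1)$ with $1+\beta\|h'\|_\infty<\Sigma_0$, which gives (d) for every $\Gamma>0$.

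Define $e\in\mathbb C$ by $z_0=1/\Gamma-j(e+\nu_{\rm o})/\Gamma^2$. Then
$$\nu=\nu_{\rm o}+(1-\beta)\Re e,\qquad\dot e=-\Gamma(\beta\Re e+j\Im e)-j\nu(e+\nu_{\rm o})-\dot\nu_{\rm o}.$$
The last two terms are polynomials in the state that do not depend on $\Gamma$. The extension rule applies to a small disc in $e$ once $\Gamma$ is large. For large $\Gamma$, the sum of $|e|^2$ and a quadratic Lyapunov function for the old linearization also proves exponential stability. The new $\phi$ is $\beta\phi+(1-\beta)\nu^3/(\Gamma^2+\nu^2)$, so (17) still holds.

*Step 2: removing the other equilibria.* Let $g$ be an arrester characteristic that vanishes exactly on $[0,z_{\rm th}]$. Add four states,
$$\dot z_\pm^0=(\lambda_\pm-j\nu)z_\pm^0+1,\qquad\dot z_\pm=(\lambda_\pm-j\nu-g(|z_\pm|))z_\pm+1,$$
and add $\Lambda\Re\{z_+-z_+^0-z_-+z_-^0\}$ to $\nu$. Their contributions to $h$ cancel.

In steady state, $z_+=1/(\nu_2+g(|z_+|)+j(\nu-\nu_2))$. By monotonicity this has one solution, continuous in $\nu$, and $g>0$ exactly for $\nu_1<\nu<2\nu_2-\nu_1$. On that interval, $x/(x^2+(\nu-\nu_2)^2)$ is strictly decreasing for $x\ge\nu_2$. Hence $\Psi(\nu)=\Re\{z_+^0-z_+\}$ is positive there and zero elsewhere.

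By conjugation, the total change of $\phi$ is $\Lambda(\Psi(\nu)-\Psi(-\nu))$. Since $\Psi$ has a positive minimum on $[2\nu_1,\nu_2]$, a large $\Lambda$ gives $\nu\phi(\nu)>0$ for all $\nu\ne0$.

Extend the trap by $|z_\pm^0+1/\lambda_\pm|\le\sigma$ and $|z_\pm-z_\pm^0|\le\sigma_1\le\sigma$. The arresters are inactive near this set. The first inequalities satisfy the trap condition because $|\nu|<\nu_2^2\sigma$. The moduli $|z_\pm-z_\pm^0|$ decay at rate $\nu_2$, and these differences change $\nu$ by at most $2\Lambda\sigma_1$. The extension rule applies for small $\sigma_1$. In these coordinates the Jacobian at the equilibrium is block triangular and Hurwitz.

*Step 3: diagonal form.* Small changes of $c$, or of the block of $A$ from Lemma 3, change $\phi$ little uniformly on $\mathbb R$, and little in $C^1$ near its simple zero. They therefore preserve (a), as well as (b)–(d). Perturb this block to have simple eigenvalues. By controllability, a complex-linear change of its coordinates makes it diagonal with all entries of $b$ equal to one. Such a change does not affect the term $-j\nu z$. ∎

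## 6 Design of the feeder and main result

**Proposition 2.** *Let Assumptions 1 and 2 hold. For every target $f$, every $\Sigma_0>1$ and every sufficiently small $\eta>0$, there is an $\eta$-weak ladder feeder with $\Sigma(y)<\Sigma_0$ for which the following hold.*

*(i) The microgrid with the feeder has an exponentially stable circular limit cycle in $\mathcal T_\eta$.*

*(ii) It reproduces $f$ within $\eta$ on a trap in $\mathcal T_\eta$ that is disjoint from this orbit. The trap and the map $\pi$ are invariant under the angle symmetry.*

*(iii) Suppose also that the original microgrid is single-frame and has only one circular limit cycle. Then arresters can be connected at two feeder nodes so that (i) and (ii) still hold, and the limit cycle in (i) is the only circular one in the whole state space.*

*Proof.* Take the model of Lemma 4. Perturb $c$ so that no $c_k/(\kappa\bar v)$ lies in $[0,\infty)$. We build one lateral for each $k$. Its first section sets $c_k$, and its second sets $\lambda_k$.

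*Step 1: first sections.* As $R/L$ and $LC$ vary, $1/H(j\bar\omega)$ covers the open upper half-plane. Hence $H(j\bar\omega)^2$ covers $\mathbb C\setminus[0,\infty)$. Choose these two parameters for section $k$ so that
$$\kappa\bar v\,H_k(j\bar\omega)^2=c_k.$$

Give all first sections the same inductance $L$. By (5), with their far ends open, the extended microgrid depends smoothly on $1/L$. At $1/L=0$ it is a cascade with a Hurwitz Jacobian. For large $L$ it therefore has an exponentially stable circular limit cycle. Its frequency $\tilde\omega$, bus voltage $\tilde v$ and bus sensitivity $\tilde\kappa$ tend to $\bar\omega,\bar v,\kappa$.

By (6), the steady voltage at the far end of section $k$ is $\bar v_k=H_k(j\tilde\omega)\tilde v$. To first order, a steady current $i_k$ drawn there acts like the current $H_k(j\tilde\omega)i_k$ drawn at the bus. The sensitivity at this node is thus $\kappa_k=\tilde\kappa H_k(j\tilde\omega)$, and $\kappa_k\bar v_k\to c_k$.

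Fix $L$ large and replace $c_k$ by $\kappa_k\bar v_k$, as Lemma 4 allows. From now on, $w,\bar w,A_0$ refer to the extended microgrid, whose inputs are the currents $i_k$.

*Step 2: second sections.* Give second section $k$ the pole $s_k=j\tilde\omega+\varepsilon\lambda_k$ and the inductance $1/(2\varepsilon^2)$. Let $C_k$ be its capacitance and $\Omega_k=\Im s_k$. For part (iii) only, connect at its far end the load
$$\Upsilon_k(V)=2\varepsilon C_k\,g_k\Big(\frac{2\varepsilon|V|}{\Omega_k|\bar v_k|}\Big)V.$$
This load is nonzero for two indices. It adds $\mp\varepsilon g_k\cdot(p_{k,+}-p_{k,-})$ to $\dot p_{k,\pm}$.

Introduce coordinates $(z,e,\chi)$ by
$$e^{-j\theta}p_{k,+}=\frac{\bar v_kz_k}\varepsilon,\qquad e^{-j\theta}p_{k,-}=\bar v_k\Big(\chi_k+\frac1{2j\tilde\omega}\Big),\qquad w=\bar w\big(\varepsilon\operatorname{col}(\bar v_kz_k)\big)+\varepsilon e.$$
Then $i_k=\varepsilon\bar v_kz_k+O(\varepsilon^2)$. Write $\dot\theta=\tilde\omega+\varepsilon\nu$. Substitution in (2) and (5) gives
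$$\begin{aligned}
\nu&=\Im\{c^{\mathsf T}z\}+\ell(e)+O(\varepsilon),\\
\dot z_k&=\varepsilon\big[(\lambda_k-j\nu-g_k(|z_k|))z_k+1+O(\varepsilon)\big],\\
\dot e&=A_0e+O(\varepsilon),
\end{aligned}\tag{18}$$
where $\ell$ is linear, and $g_k$ is omitted if there are no arresters. Where the arresters are inactive,
$$\dot\chi_k=(\varepsilon\lambda_k^*-2j\tilde\omega-j\varepsilon\nu)\chi_k+\varepsilon\big[a_k(z,e)+O(\varepsilon)\big],\tag{19}$$
with $a_k$ real-affine. On any fixed bounded set, each $O(\varepsilon)$ is $\varepsilon$ times a smooth function of $(z,e,\chi,\varepsilon)$.

*Step 3: the trap and the limit cycle.* Restrict $z$ to the trap of Lemma 4 and $e$ to a small Lyapunov ellipsoid of $A_0$. Impose $|\chi_k|\le\Lambda$, where $|\Re\lambda_k|\Lambda>\max|a_k|$ on this set for every $k$. For small $\varepsilon$, the arresters are inactive and the extension rule applies, with $\theta$ as torus variable. Thus the microgrid reproduces $f$ within $\eta$.

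Let $\bar z$ be the equilibrium of the resonator model. At $\varepsilon=0$, the equations $\dot z/\varepsilon=0$, $\dot e=0$, $\dot\chi=0$ have the solution $(\bar z,0,0)$, with an invertible block triangular Jacobian. Hence there is an equilibrium at distance $O(\varepsilon)$ from it, unique in a neighborhood independent of $\varepsilon$. It lies outside the trap.

For its stability, let $x=(z,e,\chi)$ temporarily denote the linearized variables. Choose quadratic Lyapunov functions $W_z$ and $W_e$ for the linearized resonator model and for $A_0$, with derivatives $-\|z\|^2$ and $-\|e\|^2$. Put $\lambda_0=\min_k|\Re\lambda_k|$. For $0<\beta\le1$, the function $W=W_z+W_e+\beta\|\chi\|^2$ satisfies
$$\dot W\le-\varepsilon\|z\|^2-\|e\|^2-2\beta\varepsilon\lambda_0\|\chi\|^2+K\varepsilon\big(\beta\|z\|\|\chi\|+\|e\|\|x\|+\varepsilon\|x\|^2\big),$$
with $K$ independent of $\beta$ and $\varepsilon$. This is negative definite for $\beta$ small and then $\varepsilon$ small.

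On the trap and on the orbit, the extended microgrid is within $O(\varepsilon)$ of its equilibrium, where the current drawn from the bus is $O(1/L)$. Both sets therefore lie in $\mathcal T_\eta$. This proves (i) and (ii).

*Step 4: the admittance.* The input resistance of lateral $k$ is at least the resistance $R_k$ of its first section. Hence $\|y\|_\infty\le\sum_k1/R_k=O(1/L)$.

Let $y_{k,1},y_{k,2}$ be the open-ended admittances of the two sections. By (6),
$$y=\sum_k\Big(y_{k,1}+\frac{H_k^2y_{k,2}}{1+H_kZ_ky_{k,2}}\Big).$$
Since $y$ has real coefficients, it suffices to consider $s=j\Omega$ with $\Omega=\tilde\omega+\varepsilon\nu\ge0$. Uniformly there,
$$y_{k,2}=O(\varepsilon),\qquad y_{k,2}'=-(j\nu-\lambda_k)^{-2}+O(\varepsilon^2),\qquad H_k(j\Omega)^2=H_k(j\tilde\omega)^2+O(\varepsilon|\nu|).$$
The functions $H_k$, $H_kZ_k$ and their derivatives are bounded on the axis. It follows that, uniformly in $\Omega\ge0$,
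$$y'(j\Omega)=\sum_ky_{k,1}'(j\Omega)+\frac{h'(j\nu)}{\tilde\kappa\tilde v}+O(\varepsilon).$$
The sum is $O(1/L)$. By Lemma 4(d), choosing $L$ large and then $\varepsilon$ small gives an $\eta$-weak feeder with $\Sigma(y)<\Sigma_0$.

*Step 5: uniqueness.* Under the hypothesis of (iii), $\Phi$ in (4) has one zero. It is simple, since $-\Phi'(\bar\omega)/J$ is a Schur complement of the nonsingular Jacobian in Assumption 1. The first sections change $Y$ and $Y'$ by $O(1/L)$, uniformly on the axis. Since $\Phi(\Omega)-D\Omega$ is bounded, the extended microgrid satisfies
$$|\Omega-\tilde\omega|\le K|\Phi(\Omega)|\qquad(\Omega\in\mathbb R).$$

Consider any circular limit cycle of the complete system, with frequency $\Omega$. Let $V_k,I_k$ be the input voltage and current of second section $k$. Its line resistance is $|\Re\lambda_k|/(2\varepsilon)$, and its shunt elements absorb nonnegative active power. Hence $|I_k|\le K\varepsilon|V_k|$.

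The electrical part of the extended microgrid is linear and Hurwitz, so $|V_k|\le K(1+\sum_l|I_l|)$ uniformly in $\Omega$. Therefore $I_k=O(\varepsilon)$. The swing equation now gives $\Phi(\Omega)=O(\varepsilon)$, so $\Omega=\tilde\omega+O(\varepsilon)$ and $w=O(\varepsilon)$.

The line equation bounds the far-end voltage by $O(1/\varepsilon)$, so $p_{k,\pm}=O(1/\varepsilon)$. Since $g_k$ is bounded,
$$(j\Omega-s_k^*)p_{k,-}=V_k+\varepsilon g_k\cdot(p_{k,+}-p_{k,-})=O(1),$$
and thus $p_{k,-}=O(1)$. All circular limit cycles consequently lie in a bounded set of $(z,e,\chi)$ independent of $\varepsilon$.

By (18), any limit point as $\varepsilon\to0$ has $e=0$, and its $z$ is an equilibrium of (10). Lemma 4(a) gives $z=\bar z$. The arresters are then inactive for small $\varepsilon$, and (19) gives $\chi\to0$. The local uniqueness in Step 3 completes the proof. ∎

We add three remarks on the scope of the result.

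First, Propositions 1 and 2 identify the constant $1$ as the exact threshold for weak feeders. The microgrid enters it only through the static quantity $|\kappa\bar v|$. For one lightly damped section, $\Sigma$ is approximately $|\kappa\bar v|\,\|y\|_\infty L/R$, the product of droop, admittance and time constant. The boundary value $\Sigma_0=1$ is not decided here.

Second, a target with many linear sinks gives arbitrarily many disjoint trapping regions, and hence attractors, besides the stable orbit. For a Lipschitz target, Gronwall's inequality shows that each of its trajectories is followed as closely as desired over any prescribed finite interval of scaled time. Properties (i) and (ii) hold on an open set of component values.

Third, reproduction is approximate and is not a conjugacy, since the trap also contains rotating phases. The motion is a small, slow modulation of the voltage, and the laterals have very high quality factors. We do not claim that ordinary distribution feeders behave in this way. The proposition shows what a convergence theorem must exclude.

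## 7 Example: the reference frame–based DER

The DER of [1] consists of the swing equation (3) and
$$\begin{aligned}
\dot\beta&=V_{\mathsf{nom}}e^{j\theta}-jXI_t-V_o,&\dot\xi&=j\omega_{\mathsf{nom}}\xi+K_{iv}\beta,\\
L_c\dot I_b&=-R_cI_b+V_o-V,&C_f\dot V_o&=I_t-I_b,\\
L_f\dot I_t&=-R_fI_t-V_o+\tfrac12V_{dc}\mathbf K[I_b,V_o,I_t,\beta,\xi]^{\mathsf T},
\end{aligned}$$
with positive physical parameters and $K_{iv}>0$.

Its shifted passivity condition concerns these five equations with the reference $V_{\mathsf{nom}}e^{j\theta}$ removed. It requires a storage function, equal to $\frac12L_c|I_b|^2$ plus a positive definite Hermitian form in the other four states, whose derivative is $-\langle I_b,V\rangle$ plus a negative definite form. A feasible gain is computed in [1]. Feasibility for some parameters can also be seen directly. If $XC_f\omega_{\mathsf{nom}}\ne1$, the other four states are controllable, and a stabilizing gain that does not use $I_b$ satisfies the condition for large $R_c$.

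**Corollary 1.** *Fix a DER satisfying this condition, any $J>0$, and a sufficiently large $D$. For every target $f$ and $\eta>0$, there is a radial microgrid with this single DER, $R$–$L$ lines, shunt capacitors with conductances, and angle-invariant shifted passive loads, such that:*

- *it has exactly one circular limit cycle, which is exponentially stable;*
- *it reproduces $f$ within $\eta$ on a trap disjoint from that orbit.*

*In particular, an open set of solutions does not converge to the orbit.*

*Proof.* Connect the DER to a bus $C_0\dot V=-G_0V+I_b-I$ with $C_0,G_0>0$. Adding $\frac12C_0|V|^2$ to the storage shows that the electrical part is Hurwitz, so this microgrid is single-frame.

For large $D$, the function (4) is strictly increasing, and its zero is $\bar\omega=\omega_{\mathsf{nom}}+O(1/D)$. Let $x$ and $\Delta$ be the linearized electrical state and frequency. A multiple of the storage, plus $J\Delta^2/2$, has derivative at most
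$$-\|x\|^2+K\|x\||\Delta|-D\Delta^2,$$
with $K$ independent of $J$ and $D$. Thus the limit cycle is exponentially stable for large $D$.

It remains to check $\bar v\ne0$ and $\kappa\ne0$. Up to nonzero factors, these are the transfer functions from $e^{j\theta}$ to $V$ and from $I$ to $I_t$, evaluated at $j\bar\omega$. By continuity it suffices to evaluate them at $j\omega_{\mathsf{nom}}$, where the equation for $\xi$ forces $\beta=0$.

With the reference on and $I=0$, the equality $V=0$ would give $I_b=V_o=I_t=0$ and then $V_{\mathsf{nom}}=0$. With the reference off, $I_t=0$ would give $V_o=I_b=V=0$ and then $I=0$. Hence both transfer functions are nonzero, and Proposition 2(iii) applies. ∎

The microgrid of Corollary 1 meets the hypotheses on the controller, the loads and the circular limit cycle under which [1] asserts global attractivity. That paper also makes a solvability assumption for an auxiliary phase, which it treats as harmless and which we do not verify. Either that assumption is a substantial restriction, or the assertion fails.

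## 8 Conclusion

We have determined how far passivity of a weak linear feeder restricts the motion near a stable operating orbit with nonzero droop. When droop times admittance slope is bounded by a constant below one, the periodic orbit is the only nearby limit set. Under any bound above one, radial $RLC$ feeders approximately reproduce every inward-pointing vector field on a ball as a slow modulation. For a single well-damped DER with two monotone loads, this remains true when the circular limit cycle is unique and exponentially stable. A convergence guarantee for droop control must therefore use some property of the network beyond passivity and small admittance, and the slope index gives a sharp local one.

## References

[1] X. Jiang, C. M. Lagoa, D. Huang, Y. Li. A reference frame–based microgrid primary control for ensuring global convergence to a periodic orbit. arXiv:2408.00916, 2024.

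[2] J. Schiffer, D. Efimov, R. Ortega. Global synchronization analysis of droop-controlled microgrids: a multivariable cell structure approach. *Automatica* 109, 2019.

[3] D. Groß, M. Colombino, J.-S. Brouillon, F. Dörfler. The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control. arXiv:1802.08881, 2018.

[4] V. Natarajan, G. Weiss. Almost global asymptotic stability of a grid-connected synchronous generator. arXiv:1610.04858, 2016.

[5] X. Jiang. Shifted dissipativity and rotor-angle feedback for orbital stability of power networks. arXiv:2604.25738, 2026.

[6] K. Kurokawa. Some basic characteristics of broadband negative resistance oscillator circuits. *Bell Syst. Tech. J.* 48, 1969.

[7] G. A. Acket, D. Lenstra, A. J. den Boef, B. H. Verbeek. The influence of feedback intensity on longitudinal mode properties and optical noise in index-guided semiconductor lasers. *IEEE J. Quantum Electron.* 20, 1984.

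[8] N. Hemati. Strange attractors in brushless DC motors. *IEEE Trans. Circuits Syst. I* 41, 1994.

[9] M. Almomani, V. Ajjarapu. Lyapunov exponents in power systems: a survey of theory and applications in stability, control, forecasting, and protection. arXiv:2610.23809, 2026.

[10] S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3, 1976.

[11] P. Poláčik. High-dimensional ω-limit sets and chaos in scalar parabolic equations. *J. Differential Equations* 119, 1995.

[12] S. A. Vakulenko. Dissipative systems generating any structurally stable chaos. *Adv. Differential Equations* 5, 2000.

[13] T. Faria, L. T. Magalhães. Realisation of ordinary differential equations by retarded functional differential equations in neighbourhoods of equilibrium points. *Proc. Roy. Soc. Edinburgh A* 125, 1995.

[14] Y. Choi, V. G. LeBlanc. Toroidal normal forms for bifurcations in retarded functional differential equations I: Multiple Hopf and transcritical/multiple Hopf interaction. arXiv:math/0505392, 2005.

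[15] F. Stelzer, S. Yanchuk. Emulating complex networks with a single delay differential equation. arXiv:2012.12222, 2020.

[16] M. Vidyasagar. *Control System Synthesis: A Factorization Approach.* MIT Press, 1985.

[17] M. Haragus, G. Iooss. *Local Bifurcations, Center Manifolds, and Normal Forms in Infinite-Dimensional Dynamical Systems.* Springer, 2011.
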